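# Controlling the False Discovery Rate of Split Knockoffs: A Proof by Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many selection problems concern a linear transformation of the regression coefficients. The Split Knockoff method of Cao, Sun and Yao controls the false discovery rate (FDR) in such problems, although its statistics lack the symmetry of ordinary knockoffs. The original proof combines an inverse supermartingale, a decomposition of biased Bernoulli variables, and a comparison of two filtrations. This paper gives a short elementary proof of the whole theorem. Reversing the sign of one Gaussian coordinate turns a false discovery into a negative statistic beyond a second threshold. That threshold is obtained from the knockoff+ rule by moving the "+1" from the numerator to the denominator, and the inequality defining it is the desired FDR bound. One argument covers every version of the statistics, both selection rules, and the high dimensional extension.

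## 1 Introduction

In regression, the effects worth reporting are often contrasts between coefficients, such as the jumps of a signal or the differences between neighboring brain regions. This is the *transformational sparsity* problem,

$$
y=X\beta^*+\varepsilon,\qquad \gamma^*=D\beta^*, \tag{1}
$$

where $X\in\mathbb R^{n\times p}$ and $D\in\mathbb R^{m\times p}$ are fixed and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$. The task is to select coordinates of $\gamma^*$ while avoiding the null set $S_0=\{i:\gamma_i^*=0\}$.

**Example.** If the rows of $D$ are indexed by the edges of a graph and $(D\beta)_{(j,k)}=\beta_j-\beta_k$, a discovery is an edge whose endpoints have different effects. Here $m$ may be much larger than $p$.

The FDR of a selection $\hat S$ is $\mathbb E\big[|\hat S\cap S_0|/(|\hat S|\vee1)\big]$ (Benjamini and Hochberg, 1995). For $D=I_p$, Barber and Candès (2015) controlled it by knockoffs, using a supermartingale argument which they later extended to biased signs (Barber and Candès, 2019). Cao, Sun and Yao (2024a) introduced Split Knockoffs for general $D$. Their proof builds on this extension, as does their work on the directional FDR (Cao, Sun and Yao, 2024b).

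The closest predecessor of the present proof is the leave-one-out argument of Barber, Candès and Samworth (2020), which avoids martingales. Zhang (2026) states it as a lemma on the conditional odds of the signs, and Deng and Fu (2026) compare it with other proofs. Cao, Lin, Sun and Yao (2025) apply it to a different, random design version of Split Knockoffs. The argument requires a null statistic to be no more likely positive than negative *given its magnitude*. This fails for one of the three statistics considered here (Section 5.2).

In this paper, we keep the idea of changing one coordinate at a time, but we reflect the underlying Gaussian variable and never condition on magnitudes. We also replace the family of leave-one-out thresholds by one explicit threshold, which bounds the FDR directly. The proof invokes no earlier result on knockoffs or multiple testing.

### 1.1 Organization of the paper

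- Section 2 recalls the method.
- Section 3 states the theorem of Cao, Sun and Yao and gives the new proof.
- Section 4 deduces the high dimensional version.
- Section 5 compares the proof with earlier arguments, and Section 6 concludes.

Three short supporting lemmas are proved in Appendix A.

## 2 The Split Knockoff Method

All definitions in this section are from Cao, Sun and Yao (2024a).

### 2.1 Data Splitting and the Knockoff Matrix

Split the sample, independently of $\varepsilon$, into $\mathcal D_1=(X_1,y_1)$ and $\mathcal D_2=(X_2,y_2)$, of sizes $n_1$ and $n_2\ge m+p$. From $\mathcal D_1$, compute any continuous path $\widehat\beta:(0,\infty)\to\mathbb R^p$ such that $\widehat\beta(\lambda)/\lambda\to0$ as $\lambda\to\infty$. For $\nu>0$, put

$$
\tilde y=\begin{pmatrix}y_2/\sqrt{n_2}\\0_m\end{pmatrix},\qquad
A_\beta=\begin{pmatrix}X_2/\sqrt{n_2}\\D/\sqrt\nu\end{pmatrix},\qquad
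A_\gamma=\begin{pmatrix}0_{n_2\times m}\\-I_m/\sqrt\nu\end{pmatrix}.
$$

A Split Knockoff matrix is any $\tilde A_\gamma\in\mathbb R^{(n_2+m)\times m}$, chosen without using $y_2$, such that for some non-negative $s\in\mathbb R^m$,

$$
\tilde A_\gamma^T\tilde A_\gamma=A_\gamma^TA_\gamma,\qquad
A_\beta^T\tilde A_\gamma=A_\beta^TA_\gamma,\qquad
A_\gamma^T\tilde A_\gamma=A_\gamma^TA_\gamma-\operatorname{diag}(s). \tag{2}
$$

### 2.2 Significance Levels

For $\lambda>0$, let

$$
\gamma(\lambda)=\operatorname*{argmin}_{\gamma}\ \tfrac12\|\tilde y-A_\beta\widehat\beta(\lambda)-A_\gamma\gamma\|_2^2+\lambda\|\gamma\|_1 .
$$

Coordinate $i$ enters this path at $Z_i=\sup\{\lambda>0:\gamma_i(\lambda)\ne0\}$, where $\sup\emptyset=0$. Its entry sign is $r_i=0$ if $Z_i=0$. Otherwise $r_i=1$ if $\limsup_{\lambda\uparrow Z_i}\operatorname{sign}\gamma_i(\lambda)=1$, and $r_i=-1$ if the corresponding $\liminf$ is $-1$.

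Replacing $A_\gamma$ by $\tilde A_\gamma$ defines $\tilde\gamma(\lambda)$, $\tilde Z_i$ and $\tilde r_i$. The truncated knockoff significance is $\tau(\tilde Z)_i=\tilde Z_i\,1\{r_i=\tilde r_i\}$.

### 2.3 Statistics and Selectors

With $\operatorname{sign}(0)=0$, the three statistics are

$$
W_i^{\mathrm S}=Z_i\operatorname{sign}(Z_i-\tilde Z_i),\qquad
W_i^{\mathrm S\tau}=Z_i\operatorname{sign}(Z_i-\tau(\tilde Z)_i),\qquad
W_i^{\mathrm{BC}}=(Z_i\vee\tilde Z_i)\operatorname{sign}(Z_i-\tilde Z_i).
$$

The appendix of the original paper adds a fourth, $W^{\mathrm{BC}\tau}$, which is $W^{\mathrm{BC}}$ with $\tau(\tilde Z)$ in place of $\tilde Z$. Let $W$ be any of the four, and let $\mathcal W=\{|W_1|,\dots,|W_m|\}\setminus\{0\}$. The selector at level $q$ is

$$
\hat S=\{i:W_i\ge T_q\},\qquad
T_q=\min\left\{\lambda\in\mathcal W:\frac{c+|\{j:W_j\le-\lambda\}|}{1\vee|\{j:W_j\ge\lambda\}|}\le q\right\}, \tag{3}
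$$

where $\min\emptyset=\infty$. *Split Knockoff* takes $c=0$, and *Split Knockoff+* takes $c=1$.

## 3 FDR Control of Split Knockoffs

**Theorem 1** (FDR Control; Cao, Sun and Yao, 2024a, Theorem 1). *Let $0<q\le1$ and $\nu>0$, and let $W$ be any of the statistics in Section 2.3.*

*(a) Split Knockoff satisfies*
$$\mathbb E\left[\frac{|\hat S\cap S_0|}{|\hat S|+q^{-1}}\right]\le q.$$

*(b) Split Knockoff+ satisfies*
$$\mathbb E\left[\frac{|\hat S\cap S_0|}{|\hat S|\vee1}\right]\le q.$$

We prove these bounds conditionally on the split, on $\mathcal D_1$ and on $\tilde A_\gamma$. From now on, only the noise in $y_2$ is random.

### 3.1 Reflection of One Coordinate

Write $a(\lambda)=D\widehat\beta(\lambda)/\nu$ and $\zeta=\tilde A_\gamma^T\tilde y$, and let $\eta_\lambda(u)=\operatorname{sign}(u)(|u|-\lambda)_+$ denote soft thresholding.

**Lemma 1** (Solution Paths). *The vector $\zeta$ is Gaussian with mean $-\operatorname{diag}(s)\gamma^*$ and diagonal covariance, and*

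$$
\gamma_i(\lambda)=\nu\,\eta_\lambda\big(a_i(\lambda)\big),\qquad
\tilde\gamma_i(\lambda)=\nu\,\eta_\lambda\big(a_i(\lambda)+\zeta_i\big).
$$

Consequently $Z_i$ and $r_i$ are constants, and $W_i=w_i(\zeta_i)$ for a non-random function $w_i:\mathbb R\to\mathbb R$. We need only one property of this function.

**Lemma 2** (Reflection). *If $w_i(x)>0$, then $w_i(-x)\le-w_i(x)$.*

Lemma 1 restates computations of Cao, Sun and Yao (2024a). Lemma 2 rests on their observation that $r_i\zeta_i>0$ forces $W_i<0$. Both are proved from the definitions in Appendix A.

### 3.2 A Second Threshold

Put $\kappa=(1-c)/q$. With the convention $0/0=0$, both parts of Theorem 1 assert that $\mathbb E\big[|\hat S\cap S_0|/(|\hat S|+\kappa)\big]\le q$.

For $v\in\mathbb R^m$ and $t\ge0$, let $P_v(t)=|\{j:v_j>t\}|$ and $N_v(t)=|\{j:v_j<-t\}|$. Define

$$
\begin{aligned}
T(v)&=\min\{t\ge0:\ 1+N_v(t)\le q\,(P_v(t)+\kappa)\},\\
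U(v)&=\min\{t\ge0:\ N_v(t)\le q\,(1+P_v(t)+\kappa)\}.
\end{aligned}
$$

The counts are right-continuous step functions, so each minimum is attained if its set is nonempty. The second set contains all large $t$, so $U(v)$ is finite. The first threshold is just rule (3) written with strict inequalities.

**Lemma 3** (Form of the Selector). $\hat S=\{i:W_i>T(W)\}$.

The second threshold is used only in the analysis. It defines the non-negative weights

$$
g_i(v)=\frac{1\{v_i<-U(v)\}}{1+P_v(U(v))+\kappa}.
$$

Their numerators add up to $N_v(U(v))$. Hence, by the definition of $U$,

$$
\sum_{i=1}^m g_i(v)\le q\qquad\text{for every }v\in\mathbb R^m. \tag{4}
$$

**Proof of Theorem 1.** Fix $i\in S_0$, and let $W'$ be the vector obtained from $W$ by replacing $\zeta_i$ with $-\zeta_i$. By Lemma 1, $\zeta_i$ is a centered Gaussian independent of the other coordinates. Thus $W'$ has the same law as $W$.

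Suppose that $i\in\hat S$, so that $W_i>T(W)\ge0$. Lemma 2 gives $W_i'\le-W_i$, and the other coordinates are unchanged. Therefore

$$
N_{W'}(t)=1+N_W(t),\qquad 1+P_{W'}(t)=P_W(t)\qquad\text{for }0\le t<W_i .
$$

The inequalities defining $U(W')$ and $T(W)$ thus coincide on $[0,W_i)$. This interval contains $T(W)$, so $U(W')=T(W)$. It follows that $W'_i<-U(W')$ and $1+P_{W'}(U(W'))=|\hat S|$, that is, $g_i(W')=1/(|\hat S|+\kappa)$.

Since $g_i(W')\ge0$ when $i\notin\hat S$, we obtain

$$
\mathbb E\left[\frac{1\{i\in\hat S\}}{|\hat S|+\kappa}\right]\le\mathbb E[g_i(W')]=\mathbb E[g_i(W)].
$$

Summing over $i\in S_0$ and applying (4) proves the theorem. ∎

## 4 The High Dimensional Setting

When $n_2<m+p$, the first dataset is also used to screen for sets $\hat S_\beta\subseteq\{1,\dots,p\}$ and $\hat S_\gamma\subseteq\{1,\dots,m\}$ with $|\hat S_\beta|+|\hat S_\gamma|\le n_2$. Let $\bar X_2$ consist of the columns $\hat S_\beta$ of $X_2$, and let $\bar D$ consist of the rows $\hat S_\gamma$ and columns $\hat S_\beta$ of $D$. The method is then run with $\bar X_2$ and $\bar D$.

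**Theorem 2** (Cao, Sun and Yao, 2024a, Theorem 2). *For the screened procedure, both bounds of Theorem 1 hold conditionally on the event $\Upsilon=\{\operatorname{supp}(\beta^*)\subseteq\hat S_\beta\}$.*

**Proof.** The event $\Upsilon$ is determined by $\mathcal D_1$. On it, $X_2\beta^*=\bar X_2\beta^*_{\hat S_\beta}$ and $\gamma^*_{\hat S_\gamma}=\bar D\beta^*_{\hat S_\beta}$. The reduced second dataset therefore follows model (1), with null set $S_0\cap\hat S_\gamma$. Apply the conditional bounds of Section 3 and average over $\Upsilon$. ∎

## 5 Discussion

### 5.1 Comparison with the Supermartingale Proof

Cao, Sun and Yao (2024a) first reduce the theorem to a bound on the expected ratio of positive to negative null counts. They order the nulls and decompose their unequally biased signs so as to extract identically distributed Bernoulli variables. They then invoke a supermartingale lemma of Barber and Candès (2019). For $W^{\mathrm{BC}}$, they must also show that its threshold is a stopping time for the filtration of $W^{\mathrm S}$.

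Section 3.2 replaces all of these steps. It also discards no exceptional event: ties are allowed, and so are coordinates with $s_i=0$, for which $Z_i=\tilde Z_i$ surely.

### 5.2 Comparison with the Leave-One-Out Proof

In the case of exact control, the argument of Barber, Candès and Samworth (2020) starts from

$$
\mathbb P\big(W_i>0\ \big|\ |W_i|,W_{-i}\big)\le\mathbb P\big(W_i<0\ \big|\ |W_i|,W_{-i}\big),\qquad i\in S_0. \tag{5}
$$

Given $\mathcal D_1$, Lemmas 1 and 2 imply (5) for $W^{\mathrm S}$ and $W^{\mathrm S\tau}$, so their argument could be used for these two statistics.

For $W^{\mathrm{BC}}$, condition (5) is false. Take a constant path with $a_i(\lambda)\equiv a>0$ and a nondegenerate $\zeta_i$. Then $W_i^{\mathrm{BC}}=a$ when $|a+\zeta_i|<a$, whereas $W_i^{\mathrm{BC}}<-a$ when $|a+\zeta_i|>a$. The magnitude therefore determines the sign. This does not affect Section 3.2, which compares counts only at levels below $W_i$.

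The present argument is shorter even where (5) holds. The leave-one-out proof also passes through the ratio of null counts. It then introduces, for each $j$, the threshold $T_j$ obtained by making $W_j$ positive. A separate lemma shows that these thresholds agree over the relevant negative coordinates. In our notation their common value is $U(W)$, and writing it down removes the need for both that lemma and the ratio.

Soloff (2026) uses a related scheme, a sign flip followed by a deterministic bound on a sum over negative coordinates. His result concerns the boundary FDR of a different selection rule.

## 6 Conclusion

The FDR guarantee of Split Knockoffs follows from one property of the statistics. For each null $i$, there is a vector $W'$ with the law of $W$ that agrees with $W$ outside coordinate $i$ and satisfies $W_i'\le-W_i$ whenever $W_i>0$. Ordinary knockoff statistics have this property with $W_i'=-W_i$. The few lines of Section 3.2 therefore serve for both methods.

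## Appendix A. Proofs of Supporting Lemmas

### A.1 Proof of Lemma 1

Let $A$ be $A_\gamma$ or $\tilde A_\gamma$. By (2), $A^TA=I_m/\nu$ and $A^TA_\beta=-D/\nu$. Up to a constant, the objective in Section 2.2 is therefore

$$
\frac{1}{2\nu}\|\gamma\|_2^2-\big(a(\lambda)+A^T\tilde y\big)^T\gamma+\lambda\|\gamma\|_1 .
$$

Minimizing coordinatewise gives the two paths, since $A_\gamma^T\tilde y=0$ and $\tilde A_\gamma^T\tilde y=\zeta$.

The vector $\zeta=(\tilde A_\gamma-A_\gamma)^T\tilde y$ is linear in $y_2$, hence Gaussian. Since $\mathbb E\tilde y=A_\beta\beta^*+A_\gamma\gamma^*$, the last two identities in (2) give $\mathbb E\zeta=-\operatorname{diag}(s)\gamma^*$.

Let $B$ consist of the first $n_2$ rows of $\tilde A_\gamma$, and $C$ of the last $m$. The third identity in (2) reads $-C/\sqrt\nu=I_m/\nu-\operatorname{diag}(s)$, so $C$ is diagonal. By the first identity,

$$
\operatorname{Cov}(\zeta)=\frac{\sigma^2}{n_2}B^TB=\frac{\sigma^2}{n_2}\left(\frac{I_m}{\nu}-C^TC\right),
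$$

which is diagonal too. ∎

### A.2 Proof of Lemma 2

We drop the index $i$. By Lemma 1, when $\zeta_i$ takes the value $u$,

$$
Z=\sup\{\lambda>0:|a(\lambda)|>\lambda\},\qquad
\tilde Z=\sup\{\lambda>0:|a(\lambda)+u|>\lambda\}.
$$

Both sets are open because $a$ is continuous, and bounded because $a(\lambda)/\lambda\to0$. If $Z>0$, the first set accumulates at $Z$ from the left and $|a(Z)|=Z$. Near $Z$, every nonzero value of $\gamma$ has the sign of $a(Z)$, so this sign is $r$. The same reasoning applies to the knockoff path. Thus

$$
a(Z)=rZ\ \text{ if }Z>0,\qquad a(\tilde Z)+u=\tilde r\tilde Z\ \text{ if }\tilde Z>0. \tag{6}
$$

Now suppose that $w(x)>0$. For each of the four statistics, this forces $w(x)=Z>0$. Also $x\ne0$, because at $x=0$ the two paths coincide and $w(0)=0$. Choose $u\in\{x,-x\}$ with $ru>0$, and evaluate $\tilde Z$ and $\tilde r$ at this $u$.

By (6), $r(a(Z)+u)>Z$, so continuity gives $\tilde Z>Z$. Hence $|a(\tilde Z)|\le\tilde Z$, and (6) yields

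$$
r\tilde r\,\tilde Z=r\,a(\tilde Z)+ru>-\tilde Z .
$$

Therefore $\tilde r=r$, and truncation has no effect. Each statistic then has $w(u)\in\{-Z,-\tilde Z\}$, so $w(u)\le-Z=-w(x)<0$. In particular $u\neq x$, so $u=-x$. ∎

### A.3 Proof of Lemma 3

Neither set contains an index with $W_i\le0$, so let $W_i>0$. By (3), $i\in\hat S$ if and only if some $\lambda\in\mathcal W\cap(0,W_i]$ satisfies

$$
c+|\{j:W_j\le-\lambda\}|\le q\,|\{j:W_j\ge\lambda\}|.
$$

Here the maximum with $1$ has been dropped because the last set contains $i$. Since $c=1-q\kappa$, we have $W_i>T(W)$ if and only if some $t\in[0,W_i)$ satisfies $c+N_W(t)\le qP_W(t)$.

Send $t$ to the smallest $\lambda\in\mathcal W$ exceeding it. This maps $[0,W_i)$ onto $\mathcal W\cap(0,W_i]$, and the strict counts at $t$ equal the weak counts at $\lambda$. The two conditions are therefore equivalent. ∎
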